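\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Hl}{\mathcal{H}_{\bm\lambda}}
\newcommand{\bs}{b^*_{\bm\lambda}}
\newcommand{\bh}{\hat b^*_M}
\newcommand{\pool}{\mathbb{P}^*_{\bm\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An Elementary Proof of the Pooling Bias Theorem for
Multi-Source Wasserstein Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
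Learning a graph from several heterogeneous data sources requires a rule
for merging them into one nominal distribution. Peng, Xia, Zhong and Shen
justify the Wasserstein barycenter for this purpose by a separation
theorem: for Gaussian sources with a common covariance, the pooled
distribution stays an explicit distance away from the population
barycenter, while the empirical barycenter converges to it almost surely.
Their argument uses Lieb's concavity theorem, Haar averaging, strong
geodesic convexity and a concentration inequality. We prove the whole
theorem, with a sharper bound, by translating the sources to a common mean
and applying the triangle and Cauchy--Schwarz inequalities. The only
probabilistic input is the law of large numbers for one source. Equally
short arguments extend the bias bound to arbitrary sources, which confirms
a conjecture of the same authors, and show that the barycenter of Gaussian
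sources with a common covariance range is Lipschitz stable. For Gaussian
plug-in estimates, this yields concentration and out-of-sample bounds at
the parametric rate.
\end{abstract}

\begin{IEEEkeywords}
Graph learning, Wasserstein barycenter, pooling bias, Bures--Wasserstein
distance, distributionally robust optimization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{ignals} on brain, sensor and social networks are often
recorded at several sites, each with its own statistics. In the smooth
signal model, the graph Laplacian is the precision matrix of a Gaussian
law, so the network can be estimated from second
moments~\cite{dong,egilmez}. Wasserstein distributionally robust
optimization protects such an estimate by minimizing the largest risk over
a ball of distributions~\cite{esfahani}. With several sources, the center
of this ball has to be chosen. One option is to pool the data. Another,
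proposed by Lau and Liu~\cite{lau}, is the Wasserstein barycenter of Agueh
and Carlier~\cite{agueh}.

Peng et al.~\cite{peng} develop the second option for graph learning. The
result that separates it from pooling, and which we take as their main
theorem, is the pooling bias theorem~\cite[Thm.~IV.2]{peng}. Its proof has
three parts. The barycenter is identified through a matrix fixed-point
equation and a uniqueness theorem. The bias is bounded below by Gelbrich's
inequality, followed by Lieb's concavity theorem and an average over the
orthogonal group. Consistency is deduced by the Borel--Cantelli lemma from
a concentration theorem~\cite[Thm.~IV.1]{peng}, which rests on a
perturbation lemma that assumes strong geodesic convexity.

Several earlier results bear on these steps. The moment bound on the
Wasserstein distance is due to Gelbrich~\cite{gelbrich}, and Bhatia et
al.~\cite{bhatia} give an account of the matrix identities behind it. The
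effect of translations on quadratic transport is
classical~\cite[Rem.~2.19]{peyre}. Yang and Tabak~\cite[Thm.~3]{yang} show
that the variance of a mixture exceeds that of a barycenter by the total
transport cost. Le Gouic and Loubes~\cite{legouic} prove a general
consistency theorem for barycenters by compactness, and Carlier et
al.~\cite{carlier} obtain H\"older stability on compact domains. Chewi et
al.~\cite[Thm.~6]{chewi} derive quadratic growth of the barycenter
objective from strongly convex transport potentials. We borrow ideas from
this literature, as indicated below, but prove every such inequality that
we need.

Our starting point is that translations with weighted average zero do not
change the set of barycenters. Under a common covariance, they make all
the sources identical, and for identical sources the triangle inequality
is enough. The paper contributes the following.

\emph{(i) A short proof of the full theorem.} Theorem~\ref{thm:main}
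contains every assertion of \cite[Thm.~IV.2]{peng}, together with a
sharper bias bound and a deterministic error bound for the empirical
barycenter.

\emph{(ii) Pooling bias for arbitrary sources.} Theorem~\ref{thm:general}
requires only finite second moments. It covers the case of unequal means
and non-commuting covariances conjectured in \cite[Rem.~IV.4]{peng}.

\emph{(iii) Finite-sample guarantees.} Aligning the sources by linear maps
gives counterparts of the two other statistical guarantees
of~\cite{peng} for Gaussian plug-in estimates. Some restriction of this
kind is necessary, because the rate in \cite[Thm.~IV.1]{peng} fails for
raw empirical measures (Remark~\ref{rem:raw}).

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:main} gives
the complete proof of the pooling bias theorem and uses nothing that comes
after it. Section~\ref{sec:ext} treats the extensions, and
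Section~\ref{sec:conclusion} closes with open questions.

\section{Source Models and Problem Formulation}
\label{sec:model}
We first recall the transport quantities in the theorem
(Section~\ref{subsec:ot}) and then describe the sources and their
estimates (Section~\ref{subsec:sources}).

\subsection{Wasserstein Distance, Barycenter, and Bures Distance}
\label{subsec:ot}
All distributions are on $\R^N$ and have finite second moments. We write
$\mu(\nu)$ for the mean of $\nu$, $\|\cdot\|$ for the Euclidean norm, and
$\sigma_{\max}$ for the largest eigenvalue. The weights
$\lambda_1,\ldots,\lambda_M$ sum to one. We take them to be positive,
since a source of weight zero can be deleted.

\begin{definition}[Wasserstein Distance and Barycenter]
The squared distance $W_2^2(\PP,\QQ)$ is the minimum of $\E\|X-Y\|^2$ over
all couplings $X\sim\PP$, $Y\sim\QQ$. A barycenter of
$\QQ_1,\ldots,\QQ_M$ is any minimizer of
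$\nu\mapsto\sum_m\lambda_mW_2^2(\nu,\QQ_m)$.
\end{definition}

Optimal couplings exist and $W_2$ is a metric~\cite[Chs.~4,~6]{villani}.
Barycenters exist~\cite{agueh} but need not be unique. Our statements hold
for every choice of barycenter.

\begin{definition}[Bures--Wasserstein Distance]
For matrices $S,\Sigma\succeq0$,
\begin{align}
B^2(S,\Sigma):=\tr S+\tr\Sigma
-2\tr\bigl((\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\bigr).
\end{align}
\end{definition}
The last trace is the sum of the singular values of
$S^{1/2}\Sigma^{1/2}$, so $B^2$ is symmetric and continuous.

\subsection{Multi-Source Sampling Model}
\label{subsec:sources}
Let $\PP_1^*,\ldots,\PP_M^*$ be the sources and $\bs$ a barycenter of
them. The pooled distribution and the heterogeneity are defined by
\begin{align}
\pool:=\sum_m\lambda_m\PP_m^*,\qquad
\Hl^2:=\sum_m\lambda_mW_2^2(\bs,\PP_m^*).
\end{align}
We observe $n_m$ samples from source $m$, all independent, and put
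$n_{\min}:=\min_mn_m$. Given estimates $\hat\PP_m$ of the sources, let
$\bh$ be a barycenter of $\hat\PP_1,\ldots,\hat\PP_M$ and set
\begin{align}
\xi_M:=\sum_m\lambda_mW_2^2(\PP_m^*,\hat\PP_m).
\end{align}

Two estimates occur in~\cite{peng}. The definitions there use the
\emph{empirical measure} of each sample. The algorithm works with sample
covariances, which corresponds to the \emph{Gaussian plug-in estimate}
$\mathcal N(\hat\mu_m,\hat\Sigma_m)$, where the sample mean and covariance
are normalized by $1/n_m$. For Gaussian sources
$\mathcal N(\mu_m,\Sigma_m)$, both estimates obey the law of large numbers
\begin{align}
W_2(\PP_m^*,\hat\PP_m)\to0\quad\text{a.s. as }n_m\to\infty.
\label{eq:lln}
\end{align}
Indeed, almost surely the empirical measures converge
weakly~\cite{varadarajan} and their second moments converge, and these two
properties are equivalent to $W_2$ convergence~\cite[Thm.~6.9]{villani}.
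For the plug-in estimate, generating both laws from one standard Gaussian
vector bounds the squared distance by
$\|\hat\mu_m-\mu_m\|^2+\|\hat\Sigma_m^{1/2}-\Sigma_m^{1/2}\|_F^2$, which
tends to zero almost surely.

\section{Theoretical Analysis of the Pooling Bias}
\label{sec:main}
This section proves the pooling bias theorem. We begin with a classical
moment comparison~\cite{gelbrich,bhatia}, which says that distributions of
different total variance are far apart.

\subsection{Second-Moment Lower Bound}

\begin{lemma}
\label{lem:moment}
If $\PP$ and $\QQ$ have the same mean and have covariances $\Sigma$ and
$S$, then
\begin{align}
W_2^2(\PP,\QQ)\geq B^2(S,\Sigma)
\geq\bigl(\sqrt{\tr S}-\sqrt{\tr\Sigma}\bigr)^2.
\label{eq:moment}
\end{align}
\end{lemma}
\textit{Proof.} Take the mean to be zero and let $(X,Y)$ be any coupling
of $\PP$ and $\QQ$. Suppose first that $\Sigma,S\succ0$, and put
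\begin{align}
A:=\Sigma^{-1/2}(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\Sigma^{-1/2}\succ0.
\label{eq:A}
\end{align}
Then $A\Sigma A=S$. The number $t:=\tr(A\Sigma)=\tr(A^{-1}S)$ satisfies
$B^2(S,\Sigma)=\tr S+\tr\Sigma-2t$, and
\begin{align}
\E[X^TY]\leq t\leq\sqrt{\tr\Sigma\,\tr S}.
\label{eq:t}
\end{align}
The left inequality is the expectation of $2X^TY\leq X^TAX+Y^TA^{-1}Y$.
The right one is Cauchy--Schwarz, because $t=\E[X^T(AX)]$ and
$\E\|AX\|^2=\tr S$. Subtracting twice each member of~\eqref{eq:t} from
$\tr S+\tr\Sigma$ gives~\eqref{eq:moment}.

If a covariance is singular, add the same independent
$\mathcal N(0,\eta\I)$ vector to $X$ and $Y$. This leaves $X-Y$ unchanged,
and we let $\eta\downarrow0$. \hfill$\square$

\subsection{Separation of the Pooled and Barycentric Distributions}

\begin{theorem}
\label{thm:main}
Let $\PP_m^*=\mathcal N(\mu_m,\Sigma)$ with $\Sigma\succ0$. Put
$\bar\mu:=\sum_m\lambda_m\mu_m$, $v_m:=\mu_m-\bar\mu$ and
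$\Delta_{\bm\lambda}:=\sum_m\lambda_mv_mv_m^T$. Then
$\bs=\mathcal N(\bar\mu,\Sigma)$ is the unique barycenter, and
\begin{align}
W_2^2(\pool,\bs)
&\geq B^2(\Sigma+\Delta_{\bm\lambda},\Sigma)\nonumber\\
&\geq\Bigl(\sqrt{\tr\Sigma+\Hl^2}-\sqrt{\tr\Sigma}\Bigr)^2\nonumber\\
&\geq\frac{\Hl^4}{4N\sigma_{\max}(\Sigma)+4\Hl^2},
\label{eq:bias}
\end{align}
which is positive whenever $\Hl>0$. Moreover,
\begin{align}
W_2^2(\bh,\bs)\leq4\xi_M,
\label{eq:stab}
\end{align}
and so, for either choice of estimates, $W_2(\bh,\bs)\to0$ almost surely
as $n_{\min}\to\infty$.
\end{theorem}
\textit{Proof.} \emph{Step 1 (alignment).} For any distributions $\QQ_m$,
let $\QQ_m'$ be the translate of $\QQ_m$ by $-v_m$. Expanding
$\|X-Y+v_m\|^2$ and minimizing over couplings gives, for every $\nu$,
\begin{align}
W_2^2(\nu,\QQ_m')&=W_2^2(\nu,\QQ_m)+\|v_m\|^2\nonumber\\
&\quad+2v_m^T\bigl(\mu(\nu)-\mu(\QQ_m)\bigr).
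\label{eq:shift}
\end{align}
Since $\sum_m\lambda_mv_m=0$, the term in $\mu(\nu)$ disappears from the
weighted sum over $m$. The barycenter objectives of $(\QQ_m)$ and
$(\QQ_m')$ thus differ by a constant, and the two families have the same
barycenters.

For $\QQ_m=\PP_m^*$, every $\QQ_m'$ equals $\mathcal N(\bar\mu,\Sigma)$,
which is therefore the unique barycenter. With $\nu=\bs$,
\eqref{eq:shift} gives $W_2^2(\bs,\PP_m^*)=\|v_m\|^2$. Hence
$\Hl^2=\tr\Delta_{\bm\lambda}$.

\emph{Step 2 (bias).} The mixture $\pool$ has mean $\bar\mu$ and
covariance $\sum_m\lambda_m(\Sigma+v_mv_m^T)=\Sigma+\Delta_{\bm\lambda}$.
Lemma~\ref{lem:moment} gives the first two inequalities
in~\eqref{eq:bias}. The third follows from
$\sqrt{a+h}-\sqrt a\geq h/(2\sqrt{a+h})$ and
$\tr\Sigma\leq N\sigma_{\max}(\Sigma)$.

\emph{Step 3 (consistency).} By Step 1, $\bh$ minimizes
$F(\nu):=\sum_m\lambda_mW_2^2(\nu,\hat\PP_m')$. Translating both arguments
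of the $m$th term by $v_m$ shows that $F(\bs)=\xi_M$. Apply the triangle
inequality through $\hat\PP_m'$, square, and average over $m$:
\begin{align*}
W_2^2(\bh,\bs)\leq2F(\bh)+2F(\bs)\leq4F(\bs)=4\xi_M.
\end{align*}
Finally, $\xi_M\to0$ almost surely by~\eqref{eq:lln}. \hfill$\square$

\begin{remark}
The triangle inequality in Step 3 is the device that Lau and Liu use to
compare ambiguity sets~\cite[Thm.~4.2]{lau}. Applied to the original
sources, it leaves an error of order $\Hl$ that does not decrease with the
sample size. The alignment removes this error. This is why the
perturbation lemma, the convexity assumption and the concentration theorem
of~\cite{peng} are not needed.
\end{remark}

\begin{remark}
The middle bound in~\eqref{eq:bias} cannot be improved by a constant
factor. Take $\Sigma=\I$ and let $\sum_m\lambda_m\delta_{\mu_m}$ tend to
$\mathcal N(0,h\I)$ in $W_2$, with $h>0$. Then $\Hl^2\to Nh$,
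$\pool\to\mathcal N(0,(1+h)\I)$ and $\bs\to\mathcal N(0,\I)$. Both
$W_2^2(\pool,\bs)$ and the middle bound tend to $N(\sqrt{1+h}-1)^2$.
\end{remark}

\section{Extensions to General Heterogeneous Sources}
\label{sec:ext}
Sources supported on different graphs have different covariances. This
raises two questions: (i) whether pooling is still biased, and (ii) how
fast the empirical barycenter converges. We address them in turn.

\subsection{Pooling Bias for Arbitrary Sources}

\begin{theorem}
\label{thm:general}
Let $\PP_1^*,\ldots,\PP_M^*$ be any distributions with finite second
moments, not all equal, and let $V:=\tr\Cov(\pool)$. Every barycenter
$\bs$ satisfies
\begin{align}
\Hl^2&\geq W_2^2(\pool,\bs)
\geq B^2\bigl(\Cov(\pool),\Cov(\bs)\bigr)\nonumber\\
&\geq\Bigl(\sqrt V-\sqrt{V-\Hl^2}\Bigr)^2\geq\frac{\Hl^4}{4V}>0.
\label{eq:general}
\end{align}
\end{theorem}
\textit{Proof.} Draw an index $m$ with probability $\lambda_m$, and then
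draw $(X,Y)$ from an optimal coupling of $\bs$ and $\PP_m^*$. Then
$X\sim\bs$, $Y\sim\pool$ and $\E\|Y-X\|^2=\Hl^2$, which proves the first
inequality.

For $s\in\R$ and $c\in\R^N$, let $\nu$ be the law of $sX+c$. Conditionally
on $m$, the pair $(sX+c,Y)$ couples $\nu$ with $\PP_m^*$, so
\begin{align*}
\E\|Y-sX-c\|^2\geq\sum_m\lambda_mW_2^2(\nu,\PP_m^*)\geq\Hl^2.
\end{align*}
Thus $X$ is the orthogonal projection of $Y$ onto the subspace
$\{sX+c\}$ of $L^2$. It follows that $\E Y=\E X$ and that $Y-X$ is
orthogonal to $X-\E X$. By the Pythagorean theorem,
\begin{align}
V=\tr\Cov(\bs)+\Hl^2.
\label{eq:variance}
\end{align}
The sources cannot all equal $\bs$, so $\Hl>0$. The remaining inequalities
follow from Lemma~\ref{lem:moment} as in Step 2 above. \hfill$\square$

\begin{remark}
Identity~\eqref{eq:variance} is the variance decomposition of Yang and
Tabak~\cite{yang}, who prove it by approximation. A dilation argument
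similar to ours appears for Gaussian processes in~\cite{gunasingam}.
Applied to Gaussian sources, \eqref{eq:general} proves the conjecture in
\cite[Rem.~IV.4]{peng}. It also gives the explicit lower bound of
\cite[Prop.~IV.1]{peng} without the assumption that the covariances
commute, because $V\leq N\sigma_{\max}(\Cov(\pool))$ and, by the triangle
and Cauchy--Schwarz inequalities,
$\Hl^2\geq\lambda_i\lambda_jW_2^2(\PP_i^*,\PP_j^*)$.
\end{remark}

\subsection{Finite-Sample Concentration via Linear Alignment}

\begin{assumption}
\label{ass:range}
The sources are $\PP_m^*=\mathcal N(\mu_m,\Sigma_m)$. The matrices
$\Sigma_m$ have a common range $E\neq\{0\}$, and their nonzero eigenvalues
lie in $[\sigma_-,\sigma_+]$ with $\sigma_->0$.
\end{assumption}

This includes all nonsingular covariances. It also includes the
pseudoinverses of Laplacians of connected graphs, for which
$E=\mathbf 1^\perp$.

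\begin{lemma}
\label{lem:lip}
Under Assumption~\ref{ass:range}, $\bs$ is unique. For any estimates
$\hat\PP_m$ supported on $\mu_m+E$,
\begin{align}
W_2^2(\bh,\bs)\leq\frac{4\sigma_+}{\sigma_-}\,\xi_M.
\label{eq:lip}
\end{align}
[See Appendix~\ref{app:lip} for the proof.]
\end{lemma}

Both estimates of Section~\ref{subsec:sources} almost surely satisfy the
support condition. By~\eqref{eq:lln}, the consistency statement of
Theorem~\ref{thm:main} therefore extends to this model. For the plug-in
estimate we also obtain a rate.

\begin{theorem}
\label{thm:conc}
Let Assumption~\ref{ass:range} hold, let the $\hat\PP_m$ be the Gaussian
plug-in estimates, and put $\tau^2:=\sum_m\lambda_m/n_m$. For every
$\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{align}
W_2(\bh,\bs)\leq r:=\frac{2\sigma_+\tau}{\sqrt{\sigma_-}}
\Bigl(N+1+\sqrt{2\log\tfrac1\beta}\Bigr).
\label{eq:conc}
\end{align}
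[See Appendix~\ref{app:conc} for the proof.]
\end{theorem}

\begin{remark}
\label{rem:raw}
The bound in \cite[Thm.~IV.1]{peng} is a constant multiple of
$\Hl^{1/2}\bar\xi^{1/4}+\bar\xi^{1/2}$, where
$\bar\xi=c_1\tau^2\log(2M/\beta)$ and $c_1$ is an unspecified constant.
Theorem~\ref{thm:conc} gives this bound for plug-in estimates, without the
first term and without the dependence on $M$.

For empirical measures the stated rate is false. Let $M=1$ and $N\geq3$,
so that $\Hl=0$ and $\bh$ has at most $n_1$ atoms. Suppose the source has
a bounded density, as a nonsingular Gaussian or its truncation does. For a
small constant $c>0$, the balls of radius $cn_1^{-1/N}$ around the atoms
carry at most half of its mass. Hence
$W_2(\bh,\bs)\geq cn_1^{-1/N}/\sqrt2$ for every sample, which is not
$O(n_1^{-1/2})$. The consistency proof in~\cite{peng} relies on that rate,
so Step 3 above also closes a gap in it.
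\end{remark}

\subsection{Out-of-Sample Risk}
For a Laplacian $\LL$ with pseudo-determinant $|\LL|_+$, the risk under
$\PP$ is $R_\PP(\LL):=-\log|\LL|_++\E_\PP[z^T\LL z]$.

\begin{corollary}
In the setting of Theorem~\ref{thm:conc}, let $s^2:=\E_{\bs}\|z\|^2$, and
let the target distribution $\PP^*$ satisfy
$\|\E_{\PP^*}[zz^T]-\E_{\bs}[zz^T]\|_F\leq\epsilon$. With probability at
least $1-\beta$, simultaneously for all $\LL$,
\begin{align}
R_{\PP^*}(\LL)\leq R_{\bh}(\LL)
+\bigl(\epsilon+r(2s+r)\bigr)\|\LL\|_F.
\label{eq:oos}
\end{align}
\end{corollary}
\textit{Proof.} By Cauchy--Schwarz,
$R_{\PP^*}(\LL)-R_{\bs}(\LL)\leq\epsilon\|\LL\|_F$. On the
event~\eqref{eq:conc}, couple $X\sim\bs$ and $Y\sim\bh$ optimally. The
$L^2$ norms of $X-Y$ and $X+Y$ are at most $r$ and $2s+r$, so
\begin{align*}
R_{\bs}(\LL)-R_{\bh}(\LL)&=\E[(X-Y)^T\LL(X+Y)]\\
&\leq r(2s+r)\|\LL\|_F.
\end{align*}
Adding the two bounds gives~\eqref{eq:oos}. \hfill$\square$

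\begin{remark}
The hypothesis on $\PP^*$ holds if the laws of $zz^T$ under $\PP^*$ and
$\bs$ are within Wasserstein distance $\epsilon$ for the Frobenius cost.
Thus~\eqref{eq:oos} is a certificate of the same form as
\cite[Thm.~III.3]{peng}. Its remainder is a different one: it is
$O(n_{\min}^{-1/2})$, with no logarithm of the sample size or of $M$, and
no Lipschitz property of the barycenter has to be assumed.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The pooling bias theorem follows from two observations. Pooling adds
exactly $\Hl^2$ to the total variance, and this forces a Wasserstein gap.
Aligning the sources leaves the barycenter unchanged, and this reduces
consistency to the triangle inequality. The first observation holds for
all sources with finite second moments. The second extends, through linear
maps, to Gaussian sources with a common covariance range.

\subsection*{Future Directions}
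We do not know the best dependence on $\sigma_+/\sigma_-$
in~\eqref{eq:lip}. It would also be useful to have a stability bound for
graphs with different connected components, where the covariance ranges
differ and the barycenter need not be unique.

\appendices

\section{Proof of Lemma~\ref{lem:lip}}
\label{app:lip}
\textit{Proof.} We repeat Steps 1 and 3 of Theorem~\ref{thm:main} with
linear maps. The cancellation is the one behind the variance inequality
of~\cite{chewi}. The fixed-point construction comes from~\cite{agueh}, and
eigenvalue bounds of the type below are used in~\cite{altschuler}.

By~\eqref{eq:shift} and a common translation by $-\bar\mu$, we may assume
that every $\mu_m$ is zero. All sources and estimates are then supported
on $E$. So are their barycenters, because projecting $\nu$ onto $E$ lowers
its squared distance to each of them by at least
$\int\mathrm{dist}(x,E)^2\,d\nu(x)$. We therefore work in $E$, where each
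$\Sigma_m$ belongs to the compact convex set
$\mathcal K:=\{S:\sigma_-\I\preceq S\preceq\sigma_+\I\}$.

For $S\in\mathcal K$, the eigenvalues of $S^{1/2}\Sigma_mS^{1/2}$ lie in
$[\sigma_-^2,\sigma_+^2]$. The continuous map
$S\mapsto\sum_m\lambda_m(S^{1/2}\Sigma_mS^{1/2})^{1/2}$ thus sends
$\mathcal K$ into itself, and it has a fixed point $\bar\Sigma$ by
Brouwer's theorem. Define $A_m$ by~\eqref{eq:A} with
$(\Sigma,S)=(\bar\Sigma,\Sigma_m)$. Then
\begin{align*}
\sum_m\lambda_mA_m=\I,\qquad A_m\bar\Sigma A_m=\Sigma_m.
\end{align*}
If $A_mu=au$ with $u\neq0$, then $a^2u^T\bar\Sigma u=u^T\Sigma_mu$. Hence
$A_m\succeq\alpha\I$ with $\alpha:=\sqrt{\sigma_-/\sigma_+}$.

Write $T\nu$ for the image of $\nu$ under a matrix $T$, and set
$D_m(\nu):=W_2(A_m^{1/2}\nu,A_m^{-1/2}\hat\PP_m)$. We have
\begin{align*}
&\|A_m^{1/2}x-A_m^{-1/2}y\|^2\\
&\quad=\|x-y\|^2+x^T(A_m-\I)x+y^T(A_m^{-1}-\I)y.
\end{align*}
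The expectations of the last two terms depend only on the marginals of a
coupling, and $\sum_m\lambda_m(A_m-\I)=0$. Therefore
$F(\nu):=\sum_m\lambda_mD_m^2(\nu)$ differs by a constant from the
barycenter objective of $(\hat\PP_m)$, and the two have the same
minimizers.

Let $b:=\mathcal N(0,\bar\Sigma)$. Since
$A_m^{1/2}b=A_m^{-1/2}\PP_m^*$ and $A_m^{-1/2}$ is
$\alpha^{-1/2}$-Lipschitz, $F(b)\leq\xi_M/\alpha$. The same Lipschitz
bound and the triangle inequality give
\begin{align*}
\sqrt\alpha\,W_2(\bh,b)&\leq W_2(A_m^{1/2}\bh,A_m^{1/2}b)\\
&\leq D_m(\bh)+D_m(b).
\end{align*}
Squaring and averaging over $m$, we get
\begin{align*}
\alpha W_2^2(\bh,b)\leq2F(\bh)+2F(b)\leq4F(b)\leq4\xi_M/\alpha.
\end{align*}
The special case $\hat\PP_m=\PP_m^*$ shows that $b$ is the unique
barycenter $\bs$ of the sources. The last display is
then~\eqref{eq:lip}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:conc}}
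\label{app:conc}
\textit{Proof.} We use two standard facts. First, the vector of ordered
singular values of a matrix is $1$-Lipschitz from the Frobenius norm to
the Euclidean norm~\cite{mirsky}. Second, a $\tau$-Lipschitz function
$\Phi$ of a standard Gaussian vector satisfies
$\Pr(\Phi>\E\Phi+u)\leq e^{-u^2/(2\tau^2)}$ for
$u>0$~\cite[Thm.~5.6]{blm}.

Identify $E$ with $\R^d$, where $d\leq N$. Fix a source and omit its
index. Write its samples as $\mu+\Sigma^{1/2}g_i$, where the $g_i$ are the
columns of a standard Gaussian matrix $G\in\R^{d\times n}$. Let $\bar g$
be their average, and put $G_0:=G-\bar g\mathbf 1^T$ and
$C:=G_0G_0^T/n$. Then $\hat\mu=\mu+\Sigma^{1/2}\bar g$ and
$\hat\Sigma=\Sigma^{1/2}C\Sigma^{1/2}$. For an independent standard
Gaussian vector $g$, the coupling
$(\mu+\Sigma^{1/2}g,\ \hat\mu+\Sigma^{1/2}C^{1/2}g)$ shows that
$W_2^2(\PP^*,\hat\PP)\leq\sigma_+f(G)^2$, where
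\begin{align*}
f(G):=\bigl(\|\bar g\|^2+\|C^{1/2}-\I\|_F^2\bigr)^{1/2}.
\end{align*}

The eigenvalues of $C^{1/2}$ are the singular values of $G_0/\sqrt n$,
padded with zeros if $n<d$. The map $G\mapsto(\sqrt n\,\bar g,G_0)$ is a
linear isometry. By the first fact, $f$ is $n^{-1/2}$-Lipschitz. Next,
$|\sqrt c-1|\leq|c-1|$ for $c\geq0$, and $nC$ is a standard Wishart matrix
with $n-1$ degrees of freedom. Hence
\begin{align*}
\E f^2&\leq\frac dn+\E\|C-\I\|_F^2\\
&=\frac dn+\frac{(n-1)d(d+1)+d}{n^2}\leq\frac{(d+1)^2}{n}.
\end{align*}
If the mean is known and is used in place of $\hat\mu$, the same bounds
hold with $\bar g$ replaced by $0$ and $G_0$ by $G$, since then
$\E f^2\leq d(d+1)/n$.

Restore the indices and put
$\Phi:=(\sum_m\lambda_mf_m(G_m)^2)^{1/2}$. This function of
$(G_1,\ldots,G_M)$ has Lipschitz constant at most
$\max_m\sqrt{\lambda_m/n_m}\leq\tau$, and $\E\Phi\leq(N+1)\tau$. By the
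second fact, $\Phi\leq\tau(N+1+\sqrt{2\log(1/\beta)})$ with probability at
least $1-\beta$. Since $\xi_M\leq\sigma_+\Phi^2$, Lemma~\ref{lem:lip}
gives~\eqref{eq:conc}. \hfill$\square$

\end{document}
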